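\documentclass[12pt]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Nfit}{N_{\mathrm{fit}}}
\newcommand{\Nest}{N_{\mathrm{est}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the sample complexity of e-mixture estimation\\ for large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to express a distribution as an e-mixture (a normalized weighted geometric mean) of $K$ others, when all of them are unknown distributions on $d$ symbols with bounded mutual divergences. Finding weights that fit, or reporting that no exact fit exists, takes $d\exp(-\Theta((\log d)^{1/K}))$ samples for every $K\ge2$. This is far fewer than are needed to estimate a single divergence. If an exact fit is promised and $K=2$, estimating the weight to accuracy $\delta$ takes $\Theta(d^{2b/(2b+1)})$ samples, where $b=\lceil 1/(2\delta)\rceil$. For $K\ge3$ the same task takes $d^{1-o(1)}$ samples at every accuracy $\delta<1/2$.
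\end{abstract}

\section{Introduction}

Information geometry offers two flat ways of combining distributions \cite{amari}. The m-mixture averages probabilities, and the e-mixture averages their logarithms. In this paper, we ask how much data is needed to fit an e-mixture when the target and the components are known only through samples.

Takano et al.\ \cite{takano} introduced a geometrical algorithm for this nonparametric problem that uses only values of divergences. Akaho, Hino and Murata \cite{ahm} extended it to dually flat manifolds and proved local stability, with explicit bounds for discrete distributions. Their analysis takes the divergences as given. On an alphabet of size $d$, however, estimating one divergence takes order $d/\log d$ samples even for bounded likelihood ratios \cite{bu}. It is natural to ask whether the weights are as expensive as the divergences from which they are computed.

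Polynomial relations among unknown distributions can be much cheaper to check. Equality of two distributions takes $\Theta(d^{2/3})$ samples \cite{chan,pvaliant}, and so does being an m-mixture of two others \cite{akr}. Conditional independence of two bits given a $d$-valued variable takes $\Theta(d^{6/7})$ samples \cite{cdks}. The closest earlier example of an arithmetic effect is the R\'enyi entropy of order $\alpha>1$, which takes $\Theta(d^{1-1/\alpha})$ samples for integer $\alpha$ and $d^{1-o(1)}$ otherwise \cite{aost}. The e-mixture relation is in general transcendental, and these results do not cover it.

Our first contribution is the sample complexity of fitting an e-mixture of $K$ components, which is $d\exp(-\Theta((\log d)^{1/K}))$. This is larger than $d^{1-c}$ and smaller than $d/(\log d)^C$ for all $c,C>0$. We have not found an optimal rate of this intermediate type in the literature on distribution testing. The second contribution concerns estimation of the weights when the model is correct. For $K=2$, we obtain the exact order, which is governed by the fractions of small denominator near the weight. For $K\ge3$, we show that no polynomial saving over $d$ is possible.

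\section{Estimation from samples}

\subsection{The e-mixture and two problems}

Fix $K\ge2$ and $B>0$, and let $D$ be the Kullback--Leibler divergence. Let $\mathcal S_d$ be the set of tuples $P=(p_0,\ldots,p_K)$ of distributions on $\{1,\ldots,d\}$ such that $D(p_k,p_l)\le B$ for all $k,l$. The members of a tuple have a common support, and we ignore symbols outside it. We call $q=p_0$ the target. For $w$ in $W=\{w\in[0,1]^K\mid\sum_kw_k=1\}$, the e-mixture is
\[
 q_w(x)=\frac1{Z_w}\prod_{k=1}^Kp_k(x)^{w_k}.
\]
H\"older's and Jensen's inequalities give $e^{-B}\le Z_w\le1$.

An algorithm, possibly randomized, receives $N$ independent samples from each $p_k$, $0\le k\le K$. It must be correct with probability at least $2/3$ for every admissible $P\in\mathcal S_d$. We write $\|\cdot\|$ for the maximum norm.

\paragraph{Fitting.} Return $\hat w\in W$ with $\|q-q_{\hat w}\|_1\le\epsilon$, or return ``no''. The answer ``no'' is correct only if $q\ne q_w$ for all $w\in W$.

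\paragraph{Estimation.} It is promised that $q=q_w$ for some $w\in W$, and that the weights are identifiable:
\begin{equation}\label{eq:ident}
 \|q_{w'}-q_{w''}\|_1\ge\epsilon\|w'-w''\|\quad\text{for all }w',w''\in W.
\end{equation}
Return $\hat w$ with $\|\hat w-w\|\le\delta$.

\medskip
The least sufficient values of $N$ are denoted by $\Nfit$ and $\Nest(\delta)$. Throughout, $\epsilon>0$ is fixed and smaller than a constant $\epsilon_0(K,B)$, and $d$ is large. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, but not on $d$ or on quantities that grow with $d$.

Put $s(x)=\sum_{k=0}^Kp_k(x)$, and call $u(x)=(p_0(x),\ldots,p_K(x))/s(x)$ the \emph{direction} of $x$. It lies in the open simplex $\Delta\subset\R^{K+1}$. Define
\[
 \ell_w(u)=\log u_0-\sum_{k=1}^Kw_k\log u_k,\qquad
 V(w,\kappa)=\{u\in\Delta\mid\ell_w(u)=\kappa\}.
\]
Then $q=q_w$ if and only if all directions lie on one hypersurface $V(w,\kappa)$, and in that case $\kappa=-\log Z_w\in[0,B]$.

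\subsection{Collision algorithm}

A \emph{form} is a real homogeneous polynomial $h(u)=\sum_\alpha h_\alpha u^\alpha$, and $\|h\|_1=\sum_\alpha|h_\alpha|$. Algorithm~\ref{alg} evaluates forms on the unknown directions. Unbiased estimates of polynomials from repeated symbols are a standard tool \cite{aost,cdks}; we need a version that is uniform in the degree. Poisson sampling is harmless, since $\Poi(N)\le2N$ with probability tending to one.

\begin{algorithm}
\caption{Collision algorithm with block length $n$}\label{alg}
\begin{algorithmic}[1]
\State Draw $\Poi(N)$ samples from each $p_k$, and give them the label $k$
\State For each symbol $x$, list the labels of its $S(x)$ occurrences in random order
\State Cut each list into blocks of length $n$, discarding the remainder
\State For $|\alpha|=n$, let $Y_\alpha$ be the number of blocks equal to the word $0^{\alpha_0}1^{\alpha_1}\cdots K^{\alpha_K}$
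\State \Return $\hat h=\sum_\alpha h_\alpha Y_\alpha$ for any form $h$ of degree $n$
\end{algorithmic}
\end{algorithm}

Let $\mu$ be the random measure on $\Delta$ that puts mass $\lfloor S(x)/n\rfloor$ at $u(x)$ for each $x$.

\begin{lemma}\label{lem:collision}
There are $a\in(0,1)$ and $C_0$, depending only on $K,B,\epsilon$, with the following property. Put
\[
 F(w,\kappa)=\{u\in\Delta\mid\min_ku_k\ge a,\ |\ell_w(u)-\kappa|\ge a\},\qquad
 m=\frac d{6\,n!}\Bigl(\frac{aN}d\Bigr)^n .
\]
If $N\le d$ and $m\ge C_0$, then with probability at least $0.9$ both of the following hold.
\begin{enumerate}
\item[(i)] $\mu(\Delta)\le C_0N$, and $|\hat h-\int h\,d\mu|\le C_0\sqrt N\|h\|_1$ for all forms $h$ of degree $n$.
\item[(ii)] $\mu(F(w,\kappa))\ge m$ for all $\kappa\in\R$ and all $w\in W$ with $\|q-q_w\|_1\ge\epsilon/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $S$, the labels of $x$ are independent with law $u(x)$. Hence $\mathrm E[Y_\alpha|S]=\int u^\alpha d\mu$ and $\sum_\alpha\mathrm{Var}[Y_\alpha|S]\le\mu(\Delta)$. Since $\mathrm E\mu(\Delta)\le(K+1)N$, Markov's inequality gives (i) with probability $0.95$.

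For (ii), let $a'>0$ be small, and measure sets of symbols by $s$. If $\min_ku_k(x)<a'$, some pair $k,l$ satisfies $p_k(x)\ge s(x)/(K+1)$ and $p_k(x)/p_l(x)>1/((K+1)a')$. Since $\sum_xp_k\log^+(p_k/p_l)\le B+1$, these symbols have mass $O(1/\log(1/a'))$.

We claim that the symbols with $\min_ku_k\ge a'$ and $|\ell_w-\kappa|\ge a'$ have mass at least $a'$. Suppose not. Then the set $G$ of symbols with $|\ell_w-\kappa|<a'$ has a complement of mass $\sigma=O(1/\log(1/a'))$. We have $q(G^c)\le\sigma$ and $q_w(G^c)\le e^B\sigma$, and the two conditional laws on $G$ have ratio within $e^{\pm2a'}$. Thus $\|q-q_w\|_1\le2(1+e^B)\sigma+e^{2a'}-1$. This is less than $\epsilon/2$ for a small fixed $a'$, which proves the claim.

Partition $\{u\mid\min_ku_k\ge a'\}$ into a fixed number $H$ of cells, on each of which every $\log u_k$ varies by at most $a'/4$. Put $a=a'/(2H)$. By the claim, every set $F(w,\kappa)$ in (ii) contains a cell of mass at least $2a$. For such a cell, put $\lambda=aN/d\le1$, and split each $S(x)\sim\Poi(Ns(x))$ into $\lfloor Ns(x)/\lambda\rfloor$ independent $\Poi(\lambda)$ pieces and a remainder. There are at least $2d-d=d$ pieces, and each one of size at least $n$ contributes a block. So $\mu$ of the cell dominates a binomial variable with mean $d\lambda^n/(e\,n!)>2m$. Chebyshev's inequality and a union bound show that (ii) fails with probability at most $2H/m\le0.05$.
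\end{proof}

\subsection{Criterion for lower bounds}\label{sec:crit}

Let $P$ be a fixed tuple of positive distributions on a finite alphabet, let $U\subset\Delta$, and let $0<\tau\le1/2$. A \emph{$\tau$-perturbation of $P$ by $U$} is obtained in three steps.
\begin{enumerate}
\item Split each symbol into symbols of the same direction, changing its total weight by a factor in $[1-\tau,1+\tau]$.
\item Add symbols with directions in $U$ and total \emph{cost} $\sum_xs(x)\{1+\log(1/\min_ku_k(x))\}\le\tau$.
\item Normalize each of the $K+1$ measures.
\end{enumerate}
As $\tau\to0$, the quantities $D(p_k,p_l)$, $Z_w$ and $\|q-q_w\|_1$ tend to those of $P$, uniformly in $w$ and in the perturbation. Indeed, before normalization the added symbols contribute $O(\tau)$ to each defining sum. Normalization shifts $\ell_w$ by a constant. Therefore, if $U$ and the directions of $P$ lie in one $V(w,\kappa)$, every perturbation satisfies $q=q_w$ exactly.

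We use the base components $p_k^\circ(x)\propto\exp(\frac B4 1_{x=k})$ on $K$ symbols. Their e-mixtures are $q^\circ_w(x)\propto e^{Bw_x/4}$. The tuple $P^\circ_w=(q_w^\circ,p_1^\circ,\ldots,p_K^\circ)$ has all divergences at most $B/2$, so its perturbations belong to $\mathcal S_d$ for small $\tau$. They also satisfy (\ref{eq:ident}) for $\epsilon\le\epsilon_0(K,B)$. To see this, let $G_x$ be the set of symbols split from $x$. The probabilities $q_{w'}(G_x)$ are bounded below, and $\log(q_{w'}(G_x)/q_{w'}(G_y))$ equals $B(w'_x-w'_y)/4$ plus a term independent of $w'$.

\begin{lemma}\label{lem:lower}
Fix tuples $P^0,P^1$, a point $u^\circ\in\Delta$ and $\tau$. Let $n\ge2$ and $u^\circ\in U_0\cap U_1$, and assume one of the following.
\begin{enumerate}
\item[(a)] $n,U_0,U_1$ are fixed, $\Lambda=1$, and no nonzero form of degree $n$ is $\le0$ on $U_0$ and $\ge0$ on $U_1$.
\item[(b)] $U_0=U_1=U$ is compact, $\min_ku_k\ge1/\Lambda$ on $U$, and $|h(u)|\le\Lambda^j\max_U|h|$ for every form $h$ of degree $j\le n$ and every direction $u$ of $P^0$ or $P^1$. Here $n,U,\Lambda$ may depend on $d$.
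\end{enumerate}
There is $c>0$ such that, if $N\to\infty$ and
\begin{equation}\label{eq:lower}
 N\le c\,d^{2n/(2n+1)}(n\Lambda)^{-8},
\end{equation}
then for large $d$ no algorithm distinguishes, with probability $2/3$, the $\tau$-perturbations of $P^0$ by $U_0$ from those of $P^1$ by $U_1$ on $d$ symbols.
\end{lemma}

The proof is in Sec.~\ref{sec:lowerproof}. It follows the method of moment matching masked by heavy symbols \cite{pvaliant,dk,cdks}, together with its duality with polynomial approximation \cite{wuyang}.

\section{Sample complexity in the case of $K=2$}

We begin with estimation for two components. We write $w$ for $w_1$ and put $y=\log(u_1/u_2)$.

\subsection{Behavior of a determinant}

The weight can be compared with a fraction $l/b$ by using collisions of order $b+1$, without estimating $Z_w$.

\begin{lemma}\label{lem:det}
Fix $b\ge2$ and $\delta'>0$. Under the promise of the estimation problem, $O(d^{2b/(2b+1)})$ samples suffice to output, for each $0<l<b$, one of the statements $w>l/b$, $w<l/b$ and $|w-l/b|<\delta'$, so that all outputs are true with probability at least $0.8$.
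\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg} with $n=b+1$, and assume (i) and (ii) of Lemma~\ref{lem:collision}. Put $A_1=u_0^b$, $A_2=u_1^lu_2^{b-l}$ and $M_{jk}=\int A_ju_k\,d\mu$ for $j,k\in\{1,2\}$. Let $\Sigma$ be the sum of the four entries. With primes denoting values at a second point $u'$, their determinant is
\begin{equation}\label{eq:det}
 \Gamma=\frac12\iint(A_1A_2'-A_2A_1')(u_1u_2'-u_2u_1')\,d\mu(u)\,d\mu(u').
\end{equation}
On $V(w,\kappa)$ we have $\log(A_1/A_2)=b\kappa+(bw-l)y$. Hence the integrand is zero or has the sign of $bw-l$.

Suppose $|w-l/b|\ge\delta'$. By (\ref{eq:ident}), some $\bar w\in\{0,1\}$ satisfies $\|q-q_{\bar w}\|_1\ge\epsilon/2$. On $V(w,\kappa)$, $\ell_{\bar w}=\kappa+(w-\bar w)y$. So by (ii), for each $u$ the points $u'$ with $\min_ku'_k\ge a$ and $|y-y'|\ge a$ have $\mu$-mass at least $m$. The identity $|e^t-1|=(e^t+1)\tanh(|t|/2)$ shows that for these points the integrand has modulus at least $c(A_1+A_2)(u_1+u_2)$. Therefore
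\begin{equation}\label{eq:detlow}
 |\Gamma|\ge cm\Sigma,\qquad\Sigma\ge cm .
\end{equation}

Let $\hat\Gamma$ and $\hat\Sigma$ be computed from the four corresponding counts $Y_\alpha$, and put $e_N=C_0\sqrt N$. By (i),
\[
 |\hat\Gamma-\Gamma|\le R:=e_N\hat\Sigma+2e_N^2\le e_N\Sigma+6e_N^2 .
\]
Output $w>l/b$ if $\hat\Gamma>R$, output $w<l/b$ if $\hat\Gamma<-R$, and output the third statement otherwise. The first two outputs are true by (\ref{eq:det}). If $m\ge C\sqrt N$, then (\ref{eq:detlow}) gives $|\Gamma|>2R$ whenever $|w-l/b|\ge\delta'$, so the third is true as well. Finally, $m\ge C\sqrt N$ holds when $N$ is a large multiple of $d^{2b/(2b+1)}$.
\end{proof}

\subsection{The condition for locating the weight}

\begin{theorem}\label{th:farey}
Let $0<w^-<w^+<1$, and let $b$ be the least denominator of a fraction in $[w^-,w^+]$. Under the promise of the estimation problem, distinguishing $w\le w^-$ from $w\ge w^+$ takes $\Theta(d^{2b/(2b+1)})$ samples.
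\end{theorem}

\begin{proof}
Let $l/b$ lie in the interval. The numerator is unique, because $l/(b-1)$ lies between $l/b$ and $(l+1)/b$.

For the upper bound, use Lemma~\ref{lem:det} with $\delta'=(w^+-w^-)/2$. If $w^+-l/b\ge\delta'$, the output is $w>l/b$ exactly when $w\ge w^+$. Otherwise $l/b-w^-\ge\delta'$, and the argument is symmetric.

For the lower bound, take $P^0=P^\circ_{w^-}$ and $P^1=P^\circ_{w^+}$. Let $U_0=V(w^-,\kappa^-)$ and $U_1=V(w^+,\kappa^+)$ be the curves containing their directions. The curves meet at a point $u^\circ$. Let $t$ and $v$ be $u_1/u_2$ and $u_0/u_2$, divided by their values at $u^\circ$. The curves are then $v=t^{w^-}$ and $v=t^{w^+}$. By Lemma~\ref{lem:lower}(a) with $n=b$, it suffices to show that a polynomial $H(t,v)$ of degree at most $b$ is zero if
\begin{equation}\label{eq:sign}
 H(t,t^{w^-})\le0\le H(t,t^{w^+})\quad\text{for all }t>0 .
\end{equation}

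On the curve $v=t^w$, the monomial $t^iv^j$ has exponent $i+jw$. Suppose two monomials of degree at most $b$ have equal exponents for some $w\in[w^-,w^+]$. Then $w$ is a fraction with denominator $|j-j'|\le b$, so the two monomials are $v^b$ and $t^l$. All other pairs keep a strict order throughout the interval. In particular, any third monomial is above both of these or below both.

If $H$ contains a monomial above both, the highest one dominates on both curves as $t\to\infty$. Then $H$ has the same strict sign on both, contrary to (\ref{eq:sign}). A monomial below both is excluded by letting $t\to0$. Since $H(1,1)=0$, it follows that $H$ is a multiple of $v^b-t^l$. This binomial changes sign on a curve whose exponent differs from $l/b$, so $H=0$.
\end{proof}

For example, separating $w\le0.49$ from $w\ge0.51$ takes $\Theta(d^{4/5})$ samples. Separating $w\le0.35$ from $w\ge0.45$ takes $\Theta(d^{10/11})$, although the gap is five times wider.

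\begin{corollary}\label{cor:two}
For $K=2$ and $0<\delta<1/2$,
\[
 \Nest(\delta)=\Theta\bigl(d^{2b/(2b+1)}\bigr),\qquad b=\lceil1/(2\delta)\rceil .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:det} with $\delta'=\delta$ either gives a fraction within $\delta$ of $w$, or places $w$ in an interval of length $1/b\le2\delta$, whose midpoint we return. Conversely, choose $0<w^-<w^+<1/(b-1)$ with $w^+-w^->2\delta$. Every fraction in this interval has denominator at least $b$, and Theorem~\ref{th:farey} applies.
\end{proof}

\section{Sample complexity for general $K$}

We now state the main theorem.

\begin{theorem}\label{th:main}
For every $K\ge2$ there are $c,C>0$ such that, for all large $d$,
\[
 d\exp\bigl(-C(\log d)^{1/K}\bigr)\le\Nfit\le d\exp\bigl(-c(\log d)^{1/K}\bigr).
\]
The lower bound holds even for distinguishing $q=q_w$, with a suitable known $w$, from the case that $q$ is more than $\epsilon$ away from every e-mixture.
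\end{theorem}

The polynomial saving of Corollary~\ref{cor:two} is special to two components.

\begin{theorem}\label{th:est}
For every $K\ge3$ and $0<\delta<1/2$ there are $c,C>0$ such that, for all large $d$,
\[
 d\exp\bigl(-C(\log d)^{2/K}\bigr)\le\Nest(\delta)\le d\exp\bigl(-c(\log d)^{1/K}\bigr).
\]
\end{theorem}

Both proofs are in the appendix. The following count explains the exponent $1/K$. A form of degree $n$ has about $n^K$ coefficients, and $V(w,\kappa)$ has dimension $K-1$. One can therefore hope for a form of size $e^{-nJ}$ on $V(w,\kappa)$, where $J=n^{1/(K-1)}$. This pays for the rarity of $n$-fold collisions when $N\approx de^{-J}$. Sampling noise limits $nJ$ to order $\log d$, which gives $J\approx(\log d)^{1/K}$.

For the upper bound, we construct such a form explicitly for every $w$, and show that it is not small anywhere on $F(w,\kappa)$. For the lower bound, we show that no smaller form exists when $w$ is badly approximable by rationals.

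\section{Discussion}

We discuss (1) the relation to the geometrical algorithm and (2) the assumption of bounded divergences.

\subsection{Relation to the geometrical algorithm}

The algorithm of \cite{takano,ahm} seeks the m-projection, that is, the minimizer of $D(q,q_w)$, whether or not $q$ lies on the model. In that generality the savings above are impossible.

\begin{proposition}
Let $K\ge2$ and $0<\delta<1/2$. Estimating the minimizer of $D(q,q_w)$ over $W$ to accuracy $\delta$, for $P\in\mathcal S_d$ satisfying (\ref{eq:ident}), takes $\Omega(d/(\log d)^8)$ samples.
\end{proposition}

\begin{proof}
Take $P^0=P_w^\circ$ and $P^1=P^\circ_{w'}$ with $\|w-w'\|>2\delta$, and let $U$ be the finite set of their directions. Condition (b) of Lemma~\ref{lem:lower} holds for all $n$ with a constant $\Lambda$. Take $n=\lceil\log d\rceil$. For a perturbation, the function $v\mapsto D(q,q_v)=\sum_kv_kD(q,p_k)+\log Z_v$ converges uniformly as $\tau\to0$. Hence its minimizer tends to $w$ or $w'$, respectively.
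\end{proof}

The tuples in this proof can be arbitrarily close to the model. Thus the savings come from the exactness of the relation $q=q_w$, which a method based on approximate values of divergences does not use.

\subsection{On the assumption of bounded divergences}

The upper bounds use the assumption only to bound $Z_w$ from below and to keep most of the mass away from the boundary of $\Delta$. They need neither smoothness nor bounded likelihood ratios. The lower bounds in Theorems~\ref{th:main} and~\ref{th:est} place a very small mass on symbols with large likelihood ratios. We do not claim the same lower bounds when the ratios are uniformly bounded.

\section{Concluding remarks}

We determined the order of $\log(d/N)$ for fitting an e-mixture with any number of components, and the order of $N$ for estimating the weight of two components. For estimation with $K\ge3$, the power of $\log d$ is located only between $1/K$ and $2/K$. Its exact value, and the dependence of the bounds on a vanishing $\epsilon$, remain open.

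\setcounter{section}{1}
\setcounter{subsection}{0}
\renewcommand{\thesection}{\Alph{section}}
\section*{Appendix \ Proof of Theorems \ref{th:main} and \ref{th:est}}

\subsection{A form that nearly vanishes on the model}

Let $a$ and $F(w,\kappa)$ be as in Lemma~\ref{lem:collision}.

\begin{lemma}\label{lem:form}
There are constants $C_1,C_2$ with the following property. For an integer $J\ge1$, put $T=C_1(2J+1)^{K-1}$ and $n=6K^2T$. For every $w\in W$ and $\kappa\ge0$, there is a form $h=h_{w,\kappa}$ of degree $n$ such that
\[
 \|h\|_1\le1,\qquad |h|\le e^{-TJ}\ \text{on }V(w,\kappa),\qquad |h|\ge e^{-C_2n}\ \text{on }F(w,\kappa).
\]
\end{lemma}

\begin{proof}
Put $r=K-1$, $M=(2J+1)^r$ and $\theta=(w_1,\ldots,w_r)$. The integer $C_1\ge3$ is chosen below. We use the coordinates
\[
 z_k=\log(u_k/u_K)\quad(1\le k\le r),\qquad
 t=e^{\ell_w(u)-\kappa}=e^{-\kappa}\frac{u_0}{u_K}e^{-\theta\cdot z}.
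\]

\paragraph{A kernel.} Add $T$ uniform variables on $[-1,1]$ and $TJ$ uniform variables on $[-1/J,1/J]$, all independent. The sum has a continuous density $\varphi$ supported in $[-2T,2T]$, with Laplace transform
\[
 \chi(y)=\Bigl(\frac{\sinh y}y\Bigr)^T\Bigl(\frac{\sinh(y/J)}{y/J}\Bigr)^{TJ}.
\]
For real $y$ with $|y|\le A$ and $j\in\Z$, we have
\begin{equation}\label{eq:alias}
 |\chi(y-2\pi\ii j)|\le\chi(y)\,(1+4\pi^2j^2/A^2)^{-T/2}.
\end{equation}
Indeed, $\sinh$ has period $2\pi\ii$, and the second factor of $\chi$ is the Laplace transform of a positive measure. If moreover $|y|\le J<|j|$, the right side can be multiplied by $4^{-TJ}$. This is because the base of the second factor then has modulus at most $\cosh(1)/(2\pi)<1/4$, whereas it is at least $1$ at real points. We also note that
\begin{equation}\label{eq:sum}
 \sum_{j\in\Z}(1+4\pi^2j^2/A^2)^{-1}\le1+A/2 .
\end{equation}
Put $\Phi(\xi)=\prod_{k=1}^r\varphi(\xi_k)$ and $X(z)=\prod_{k=1}^r\chi(z_k)$. For real $z$, $1\le X(z)\le e^{2rT\|z\|}$. With $\omega_\nu=e^{2\pi\ii\nu\cdot\theta}$, Poisson summation gives, for each integer $\beta$,
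\begin{equation}\label{eq:poisson}
 \sum_{\alpha\in\Z^r}\Phi(\alpha+\beta\theta)e^{(\alpha+\beta\theta)\cdot z}
 =\sum_{\nu\in\Z^r}\omega_\nu^\beta X(z-2\pi\ii\nu).
\end{equation}
At $z=0$ only $\nu=0$ contributes, so $\sum_\alpha\Phi(\alpha+\beta\theta)=1$.

\paragraph{The form.} Let
\[
 Q(t)=\prod_{\|\nu\|\le J}(t-\omega_\nu)=\sum_{\beta=0}^Mc_\beta t^\beta .
\]
Its coefficients are real, and $\sum_\beta|c_\beta|\le2^M$. Define the Laurent polynomial
\[
 G(u)=\sum_{\beta=0}^M\sum_{\alpha\in\Z^r}c_\beta e^{-\kappa\beta}\,\Phi(\alpha+\beta\theta)
 \Bigl(\frac{u_0}{u_K}\Bigr)^\beta\prod_{k=1}^r\Bigl(\frac{u_k}{u_K}\Bigr)^{\alpha_k}.
\]
The absolute values of its coefficients sum to at most $2^M$. By (\ref{eq:poisson}),
\begin{equation}\label{eq:G}
 G(u)=\sum_{\nu\in\Z^r}Q(t\omega_\nu)X(z-2\pi\ii\nu).
\end{equation}
In every nonzero term of $G$, the exponent of $u_0$ is nonnegative, and the other exponents have modulus at most $E=3KT$. Hence
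\[
 h=2^{-M}(u_1\cdots u_K)^{2E}G
\]
is a form of degree $2KE=n$ with $\|h\|_1\le1$. Each of its monomials is divisible by $(u_1\cdots u_K)^E$.

\paragraph{Values on $V(w,\kappa)$.} On $\Delta$ we have $u_1\cdots u_K\le e^{-\|z\|}$. So if $\|z\|\ge J$, then $|h|\le e^{-EJ}\le e^{-TJ}$. Suppose $\|z\|\le J$. Since $t=1$, all terms of (\ref{eq:G}) with $\|\nu\|\le J$ vanish. In the other terms $|Q(\omega_\nu)|\le2^M$, and the improved form of (\ref{eq:alias}) applies to at least one coordinate. By (\ref{eq:sum}) with $A=J$,
\[
 |h|\le e^{-2E\|z\|}X(z)\,4^{-TJ}(1+J/2)^r\le M4^{-TJ}\le e^{-TJ},
\]
where the last step uses $T\ge3M$.

\paragraph{Values on $F(w,\kappa)$.} Here $\|z\|\le A=\log(1/a)$, $0<t\le1/a$ and $|t-1|\ge a/2$. For $|\omega|=1$ we have $|t-\omega|\ge|t-1|$. Thus $|Q(t)|\ge(a/2)^M$ and $|Q(t\omega_\nu)|\le(2/a)^M$. Put $\rho=(1+4\pi^2/A^2)^{-1/2}<1$. By (\ref{eq:alias}) and (\ref{eq:sum}), the terms of (\ref{eq:G}) with $\nu\ne0$ have total modulus at most
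\[
 (2/a)^M\rho^{T-2}(1+A/2)^rX(z).
\]
Choose $C_1$, depending only on $a$ and $K$, so that this is at most $\frac12(a/2)^MX(z)$. Then $|G|\ge\frac12(a/2)^M$, and $|h|\ge\frac12(a/4)^Ma^n\ge e^{-C_2n}$.
\end{proof}

\subsection{Proof of the upper bounds}

Let $J$ be the largest integer with $TJ\le\frac14\log d$ in Lemma~\ref{lem:form}. Then $J$ is of order $(\log d)^{1/K}$. Put
\[
 N=\lceil de^{-J/(12K^2)}\rceil,\qquad \eta=e^{-2TJ}\ge d^{-1/2},\qquad R=2C_0d\eta .
\]
Run Algorithm~\ref{alg} with block length $2n$. Return any $w\in W$ for which the estimate of $h_{w,\kappa}^2$ is at most $R$ for some $\kappa\in[0,B]$. Return ``no'' if there is none.

Since $2n=12K^2T$, the quantity $m$ of Lemma~\ref{lem:collision} satisfies
\[
 m\ge\frac{d\,a^{2n}e^{-TJ}}{6\,(2n)!}=d\exp(-TJ-O(T\log T)).
\]
As $\log T=O(\log J)=o(J)$, for large $d$ we have $m\ge C_0$ and $e^{-2C_2n}m>2R$.

Assume (i) and (ii) of Lemma~\ref{lem:collision}. Because $\|h_{w,\kappa}^2\|_1\le1$, all estimates have error at most $C_0\sqrt N\le R/2$. If $q=q_w$, then $\mu$ is supported on $V(w,-\log Z_w)$. The corresponding estimate is at most $C_0N\eta+R/2\le R$, so the answer is not ``no''. If $\|q-q_w\|_1>\epsilon$, then for every $\kappa$ the estimate is at least $e^{-2C_2n}m-R/2>R$, so $w$ is not returned.

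This proves the upper bound of Theorem~\ref{th:main}, for every fixed $\epsilon>0$. By (\ref{eq:ident}), fitting with accuracy $\epsilon\delta$ solves the estimation problem. The upper bound of Theorem~\ref{th:est} follows.

\subsection{Proof of Lemma~\ref{lem:lower}}\label{sec:lowerproof}

For $e\in\{0,1\}$, let $\beta_e$ be the measure that puts mass $s(x)$ at $u(x)$ for each symbol $x$ of $P^e$. It has total mass $K+1$. The functional $\mathcal L(h)=\int h\,d(\beta_1-\beta_0)$ vanishes on linear forms, since both tuples are normalized.

We use the following consequence of the separation theorem. A linear functional on a finite-dimensional space of continuous functions on a compact set, bounded by $A$ times the supremum norm, is represented by a finitely supported signed measure of total variation at most $A$.

\paragraph{Directions.} For $2\le j\le n$, we find finitely supported measures $\sigma^e_{j,\pm}$ on $U_e$, of mass at most $C\Lambda^j$, such that
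\[
 \int h\,d(\sigma^0_{j,\pm}-\sigma^1_{j,\pm})=\pm\mathcal L_j(h)
\]
for all forms of degree at most $n$. Here $\mathcal L_j$ is some functional that agrees with $\mathcal L$ in degree $j$.

In case (a), consider the evaluations at points of $U_0$ and the negatives of evaluations at points of $U_1$, acting on forms of degree $n$. They lie in no closed half-space through the origin. So the convex cone they generate is the whole dual space, and it contains $\pm\mathcal L$. Every form of lower degree agrees on $\Delta$ with a form of degree $n$, so we can take $\mathcal L_j=\mathcal L$.

In case (b), represent $\mathcal L$ in degree $j$ by a signed measure on $U$ of total variation at most $2(K+1)\Lambda^j$. Use its positive and negative parts, in both orders. In both cases, $1+\log(1/\min_ku_k)\le C\Lambda$ on the supports.

\paragraph{Scales.} Let $L=C_3n^4\Lambda^3$ with $C_3$ large. Markov's inequality \cite{be} states that $\max|f'|\le(2n^2/L)\max|f|$ on $[0,L]$ for polynomials $f$ of degree at most $n$. We iterate it and represent the functional $f\mapsto f^{(j)}(0)/j!$. After deleting any atom at $0$, we obtain a finitely supported signed measure $\rho_j=\rho_{j,+}-\rho_{j,-}$ on $(0,L]$, of total variation at most $(2n^2/L)^j$, with $\int t^kd\rho_j=1_{k=j}$ for $1\le k\le n$.

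Let $\nu_e$ be the image of $\sum_{j,\pm}\rho_{j,\pm}\otimes\sigma^e_{j,\pm}$ under $(t,u)\mapsto tu$. Then $\int h\,d(\nu_0-\nu_1)=\mathcal L(h)$ for forms of each degree $1,\ldots,n$. Consequently,
\[
 \lambda_0=\beta_0+\nu_0\quad\text{and}\quad\lambda_1=\beta_1+\nu_1
\]
have equal moments of degrees $1,\ldots,n$. Summing a geometric series shows that $\nu_e$ has mass at most $C(n^2\Lambda/L)^2$. The integral of the cost with respect to $\nu_e$ is at most $C\Lambda L(n^2\Lambda/L)^2=C/C_3$. Choose $C_3$ so that this mass is at most $1$ and this integral is at most $\tau/200$.

\paragraph{Random instances.} Put $d'=d/(4K+8)$. For each atom $v$ of $\beta_e$ and each atom $v$ of $\nu_e$, of mass $\lambda$, create $\Poi(d'\lambda)$ symbols with weight vector $v/d'$. Also create $\Poi(\tau'N)$ heavy symbols with weight vector $u^\circ/N$. Here the constant $\tau'>0$ is small enough that their expected cost is at most $\tau/200$. Apply the law of large numbers to the atoms of $\beta_e$ and Markov's inequality to the cost. With probability at least $0.99-o(1)$, the normalized tuple is a $\tau$-perturbation of $P^e$ by $U_e$ with at most $d$ symbols.

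Give a symbol with weight vector $v$ independent counts $\Poi(4Nv_k)$, $0\le k\le K$. With probability $1-o(1)$, each of the $K+1$ samples has at least $N$ points. For $\alpha\ne0$, let $F_\alpha$ be the number of symbols with count vector $\alpha$. From $(F_\alpha)$ we can simulate the input of an algorithm: assign distinct random names to the observed symbols, shuffle each sample, and keep its first $N$ points. It therefore suffices to show that the two laws of $(F_\alpha)$ have total variation distance less than $0.1$.

Put $\gamma=4N/d'$ and $|v|=\sum_kv_k$. The $F_\alpha$ are independent Poisson variables with means
\[
 \phi_e(\alpha)=\tau'Ne^{-4}\frac{(4u^\circ)^\alpha}{\alpha!}
 +d'\int e^{-\gamma|v|}\frac{(\gamma v)^\alpha}{\alpha!}\,d\lambda_e(v).
\]
By (\ref{eq:lower}), $\gamma L\le1$ when $c$ is small. Expand $e^{-\gamma|v|}$ and cancel the moments of degree at most $n$. This gives $|\phi_0(\alpha)-\phi_1(\alpha)|\le Cd(\gamma L)^{n+1}/\alpha!$. Since $\sum_\alpha1/(\alpha!(4u^\circ)^\alpha)$ is finite, the divergence between the two laws is at most
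\[
 \sum_{\alpha\ne0}\frac{(\phi_0(\alpha)-\phi_1(\alpha))^2}{\phi_1(\alpha)}
 \le\frac{Cd^2}N(\gamma L)^{2n+2}
 \le(CL)^{2n+2}\frac{N^{2n+1}}{d^{2n}} .
\]
Condition (\ref{eq:lower}) implies $N\le cC_3^2d^{2n/(2n+1)}/L^2$. So the divergence is at most $0.01$ for small $c$, uniformly in $n$. Pinsker's inequality completes the proof. \qed

\subsection{Forms cannot be smaller}

The next two lemmas verify condition (b). Related estimates for polynomials on the curve $(e^z,e^{\alpha z})$, in terms of Diophantine properties of $\alpha$, are due to Coman and Poletsky \cite{cp}.

\begin{lemma}\label{lem:exp}
Let $A\ge1$ and $f(z)=\sum_\zeta c_\zeta e^{\zeta\cdot z}$. Suppose the frequencies $\zeta\in\R^r$ satisfy $\|\zeta\|_1\le A$ and have mutual distances at least $1$ in the maximum norm. Then
\[
 \sum_\zeta|c_\zeta|\le e^{CA}\max_{[-1,1]^r}|f|,
\]
where $C$ depends only on $r$.
\end{lemma}

\begin{proof}
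There are at most $(2A+1)^r$ frequencies. Let $c^*=|c_{\zeta^*}|$ be the largest modulus of a coefficient. In the manner of Ingham \cite{ingham}, average $f(\ii y)e^{-\ii\zeta^*\cdot y}$ against the product of $r$ triangular densities on $[-R,R]$. The result is $\sum_\zeta c_\zeta\psi(\zeta-\zeta^*)$, where
\[
 \psi(0)=1,\qquad 0\le\psi(\xi)\le\prod_k\min\{1,4/(R\xi_k)^2\}.
\]
Each half-open unit cube contains at most one frequency, and $\|\zeta-\zeta^*\|\ge1$ for $\zeta\ne\zeta^*$. Hence $\sum_{\zeta\ne\zeta^*}\psi(\zeta-\zeta^*)\le C/R^2\le1/2$ for a fixed $R\ge2$. It follows that $c^*\le2\max_{\mathbb D}|f|$, where $\mathbb D=\{z\in\mathbb C^r\mid\|z\|\le R\}$.

For $T\ge2eAR$, the Taylor polynomial $f_T$ of degree $T$ is within $(2A+1)^r(eAR/T)^Tc^*$ of $f$ on $\mathbb D$. Bernstein's inequality \cite{be} bounds a polynomial of degree $T$ on the disc of radius $R$ by $(2R+1)^T$ times its maximum on $[-1,1]$. Applying it to each variable of $f_T$, we obtain
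\[
 c^*\le2(2R+1)^{rT}\max_{[-1,1]^r}|f|+4(2R+1)^{rT}(2A+1)^r(eAR/T)^Tc^* .
\]
For $T=\lceil CA\rceil$ with $C$ large, the last term is at most $c^*/2$, and the claim follows.
\end{proof}

A real $r\times g$ matrix $\Theta$ is \emph{badly approximable} if there is $c>0$ such that
\[
 \|\alpha+\Theta\beta\|\ge c\|\beta\|^{-g/r}\quad\text{for all }\alpha\in\Z^r,\ \beta\in\Z^g\setminus\{0\}.
\]
Such matrices are dense in the space of $r\times g$ matrices \cite{schmidt}.

Let $r+g=K$ with $r,g\ge1$. Divide the log-ratios $\log(u_k/u_K)$ into $z\in\R^r$, for $1\le k\le r$, and $y\in\R^g$, for the remaining $k<K$ including $k=0$.

\begin{lemma}\label{lem:torus}
Let $V=\{u\in\Delta\mid y=\Theta^{\mathsf T}z+y^\circ\}$, where $\Theta$ is badly approximable and $y^\circ\in\R^g$. Fix $P^0,P^1$ and $\tau$. Distinguishing the $\tau$-perturbations of $P^0$ by $V$ from those of $P^1$ by $V$ takes at least $d\exp(-C(\log d)^{g/K})$ samples.
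\end{lemma}

\begin{proof}
Put $n=\lceil(\log d)^{r/K}\rceil$ and $J=n^{g/r}$. On $V$, a form of degree $1\le j\le n$ can be written as
\[
 h(u)=u_K^j\sum_{|\alpha|+|\beta|\le j}h_{\alpha\beta}\,e^{\beta\cdot y^\circ}e^{(\alpha+\Theta\beta)\cdot z}.
\]
The frequencies $\alpha+\Theta\beta$ have size $O(j)$. Their mutual distances are at least $1/(C_4J)$ for a constant $C_4$. Let $U=\{u\in V\mid\|z\|\le C_4J\}$, and let $u^\circ$ be its point with $z=0$. On $U$ we have $\min_ku_k\ge e^{-CJ}$.

Rescale $z$ by $C_4J$ and apply Lemma~\ref{lem:exp} with $A=O(jJ)$. This gives
\[
 \sup_\Delta|h|\le\|h\|_1\le e^{CjJ}\max_U|h| .
\]
Thus condition (b) of Lemma~\ref{lem:lower} holds with $\Lambda=e^{CJ}$. Both $J$ and $(\log d)/n$ are $O((\log d)^{g/K})$. So the right side of (\ref{eq:lower}) is at least $d\exp(-C(\log d)^{g/K})$.
\end{proof}

\subsection{Proof of the lower bounds}

For Theorem~\ref{th:main}, take $g=1$ and $r=K-1$. Choose $w$ in the interior of $W$ so that the column $\Theta=(w_1,\ldots,w_r)^{\mathsf T}$ is badly approximable. Then $V(w,0)$ has the form required in Lemma~\ref{lem:torus}. Let
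\[
 P^0=(p_1^\circ,p_1^\circ,\ldots,p_1^\circ),\qquad P^1=(p_2^\circ,p_1^\circ,\ldots,p_1^\circ),
\]
and require $\epsilon_0\le\frac12\|p_1^\circ-p_2^\circ\|_1$. For small $\tau$, all their perturbations belong to $\mathcal S_d$. Those of $P^0$ by $V(w,0)$ satisfy $q=q_w$. Those of $P^1$ satisfy $\|q-q_{w'}\|_1>\epsilon$ for every $w'\in W$. A fitting algorithm distinguishes the two families, so Lemma~\ref{lem:torus} gives the lower bound.

For Theorem~\ref{th:est}, take $g=2$ and $r=K-2\ge1$. Choose $w,w'$ in the interior of $W$ with $w_{K-1}-w'_{K-1}>2\delta$. Let $V$ be the intersection of the hypersurfaces $V(w,\kappa)$ and $V(w',\kappa')$ that contain the directions of $P^\circ_w$ and $P^\circ_{w'}$. Solving their two linear equations for $\log(u_0/u_K)$ and $\log(u_{K-1}/u_K)$ gives $y=\Theta^{\mathsf T}z+y^\circ$. The $k$th row of $\Theta$ is
\[
 (w_k+w_{K-1}a_k,\ a_k),\qquad a_k=-\frac{w_k-w_k'}{w_{K-1}-w_{K-1}'} .
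\]
With $w_{K-1}$ and $w'_{K-1}$ fixed, this row is an invertible linear function of $(w_k,w_k')$. We can therefore make $\Theta$ badly approximable by a small change of these coordinates, compensated in $w_K$ and $w_K'$.

For small $\tau$, the perturbations of $P^\circ_w$ and $P^\circ_{w'}$ by $V$ satisfy the promise of the estimation problem, with weights $w$ and $w'$ respectively (Sec.~\ref{sec:crit}). An estimator of accuracy $\delta$ distinguishes them, so Lemma~\ref{lem:torus} gives $\Nest(\delta)\ge d\exp(-C(\log d)^{2/K})$. \qed

\end{document}
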